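# Bounding the Complexity of Prediction Profile Systems by Counting Rows and Columns

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction profile model maintains a few chosen predictions about a partially observable environment. Talvitie and Singh (2011) measured the complexity of this task by the linear dimension of an associated deterministic system. Their main theorem bounds that dimension by $B$, the number of beliefs over a suitable abstraction of the hidden state. We show that the theorem is false as printed, identify a missing hypothesis, and prove the corrected theorem in a few lines. The added hypothesis holds in both of the original applications. Without it, the exact worst case is $B^{d-1}$, where $d$ is the linear dimension of the environment. The same elementary approach reproves their comparison with core tests and gives a two-line proof of a sharp, exponentially stronger form of their lower bound.

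## 1. Introduction

An agent that needs only a few predictions may be able to maintain them far more cheaply than it could model its whole environment. Talvitie and Singh (2011), cited below as TS, formalized this idea with the *prediction profile system*, which reads actions and observations and outputs the predictions of interest.

Their analysis rests on three results proved in their appendix. We take the main theorem to be TS Proposition 20, which bounds the linear dimension of the prediction profile system by the number of beliefs over abstract states. The other two are a lower bound for deterministic systems (TS Proposition 15) and a comparison with core tests (TS Proposition 17).

This paper treats all three by reading the bounds directly off a matrix of zeros and ones. **We do not prove the main theorem as printed, because that statement is false** (Proposition 7). We prove the following.

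- Its *conclusion* holds unchanged under one more hypothesis, which is satisfied wherever TS apply the theorem (Proposition 8). The proof needs neither their auxiliary dynamical system nor the two outside results they invoke.
- Its *hypotheses*, unchanged, imply the bound $B^{d-1}$, and this is best possible (Propositions 10 and 11).
- TS Proposition 17 holds as printed (Proposition 6).
- The logarithmic bound of TS Proposition 15 can be replaced by a sharp linear one (Proposition 4). This implies the printed inequality in dimension at least 3. In dimensions 1 and 2 the printed inequality is false.

### 1.1 An Example

A fair coin is tossed and hidden under a cup. At each step the agent may *peek* or *wait*, and it then observes a bit. A peek reports the coin correctly with probability $3/4$, after which the game restarts with a new toss. While the agent waits, a bystander calls out bits. These are fair and independent, except that the $N$th call of each game equals the coin with probability $3/4$. The agent wants to predict whether a peek would show 1.

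The hidden state consists of the coin and a count of the calls. Only the coin matters for the prediction, and the count has no influence on how the coin changes. The agent's belief that the coin is 1 takes just three values: $1/2$, $1/4$ and $3/4$. One might therefore expect a model with three states.

However, the agent must count to $N$ in order to know which call to listen to. A hidden variable can govern *how informative an observation is*, even if it affects neither the prediction nor the evolution of the relevant state. The hypotheses of TS do not exclude this.

### 1.2 Discrete Dynamical Systems

Let $\mathcal A$ and $\mathcal O$ be finite sets of actions and observations. Put $\Sigma=\mathcal A\times\mathcal O$, and let $\epsilon$ be the empty word. A *test* is a word $t\in\Sigma^*$. Its *prediction* $p(t\mid h)$ is the probability of seeing its observations if its actions are taken after $h$, with $p(\epsilon\mid h)=1$. The set of *histories* is $\mathcal H=\{h\in\Sigma^*:p(h\mid\epsilon)>0\}$.

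The *system dynamics matrix* has rows $h\in\mathcal H$, columns $t\in\Sigma^*$ and entries $p(t\mid h)$. Its rank is the *linear dimension* (Singh, James, & Rudary, 2004). A finite set of tests whose columns form a basis of the column space is a set of *core tests*.

Fix tests of interest $t_1,\dots,t_l$. As in TS, fixed linear combinations of tests are also allowed. The *prediction profile* at $h$ is
$$\phi(h)=\big(p(t_1\mid h),\dots,p(t_l\mid h)\big),$$
and $P=\phi(\mathcal H)$ is the set of profiles.

## 2. The Prediction Profile System

The prediction profile system is deterministic, so we begin with deterministic systems in general. In such a system a history is determined by its inputs.

**Definition 1.** A *deterministic system* with inputs $X$ and outputs $Y$ is a function $f:X^*\to Y$, giving the latest output after each input word. The *response* to $u=x_1\cdots x_j$ after $h\in X^*$ is
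$$f[h,u]=\big(f(hx_1),\,f(hx_1x_2),\dots,f(hu)\big).$$

The system dynamics matrix of $f$ thus has a row for each $h\in X^*$ and a column for each pair $(u,y)$ of an input word and an equally long output word. The entry is 1 if $f[h,u]=y$, and 0 otherwise. We write $\dim f$ for its rank.

An *automaton* consists of a set of states, a start state, a deterministic transition for each state and input, and an output for each state. It *computes* $f$ if every word $h$ leads to a state with output $f(h)$.

**Lemma 2.** *Let $f$ be a deterministic system.*

*(a) For each $u$, the response $f[h,u]$ takes at most $\dim f$ values as $h$ varies.*

*(b) For every function $\zeta$ on $Y$, $\dim(\zeta\circ f)\le\dim f$.*

*(c) If an automaton with $q$ states computes $f$, then $\dim f\le q$.*

*Proof.* (a) The columns $(u,y)$ for the responses $y$ that occur are nonzero and have disjoint supports, so they are independent.

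(b) We may assume $\dim f<\infty$. Column $(u,z)$ of $\zeta\circ f$ is the sum of the columns $(u,y)$ of $f$ over the words $y$ that $\zeta$ maps letter by letter to $z$. By (a), only finitely many of these columns are nonzero.

(c) Words that lead to the same state have identical rows. □

The function $\phi$ is defined only on $\mathcal H$, so impossible input words require a convention.

**Definition 3.** A *completion* of $\phi$ is a function $f:\Sigma^*\to P$ that agrees with $\phi$ on $\mathcal H$. The *linear dimension of the prediction profile system*, $n(\phi)$, is the least value of $\dim f$ over all completions.

This follows the usage of TS, whose three-state model of Three Card Monte accepts every swap, whether or not a particular dealer could make it. When $\mathcal H=\Sigma^*$ there is only one completion. That is the case in Propositions 7 and 11, so those counterexamples do not depend on the convention.

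## 3. Complexity of the Prediction Profile System

We take the three results in their original order, starting with the lower bound.

### 3.1 Linear Dimension and the Number of Observations

**Proposition 4.** *If a deterministic system has actions $\mathcal A$, linear dimension $n$, and observations $\mathcal O$, all of which can occur, then $|\mathcal O|\le n|\mathcal A|$. Equality is attained for every $n$ and $\mathcal A$.*

*Proof.* Apply Lemma 2(a) to words of length one: each action can produce at most $n$ different observations.

For equality, take $n$ states in a cycle, and let action $a$ in state $i$ emit $(i,a)$ and advance one step. There are $n|\mathcal A|$ observations and at most $n$ distinct rows, so the dimension is exactly $n$. □

The following corollary concerns the inequality printed in TS Proposition 15.

**Corollary 5.** *In the setting of Proposition 4, let $\alpha=|\mathcal A|\ge2$. The inequality*
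$$n\ge\frac{\log(\alpha-1)+\log(|\mathcal O|+1)}{\log\alpha}$$
*holds whenever $n\ge3$. It fails for some system when $n=1$ and when $n=2$.*

*Proof.* The inequality says that $\alpha^n\ge(\alpha-1)(|\mathcal O|+1)$. If $n\ge3$, then $\alpha^2\ge2\alpha$ gives
$$|\mathcal O|+1\le 1+n\alpha\le1+\alpha+\dots+\alpha^{n-1}<\frac{\alpha^n}{\alpha-1}.$$
For the cycles with $n=1$ and $n=2$, it reads $\alpha\ge\alpha^2-1$ and $\alpha^2\ge2\alpha^2-\alpha-1$. Both are false for $\alpha\ge2$. □

The exceptions come from an off-by-one slip in the last step of the original proof. The estimate $|\mathcal O|\le\alpha+\dots+\alpha^n$ that precedes that step follows from Proposition 4 for every $n$.

The proof of Proposition 4 does not require finitely many observations. Every profile except possibly $\phi(\epsilon)$ is emitted by the prediction profile system, so
$$|P|-1\le n(\phi)\,|\mathcal A||\mathcal O|.$$
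In particular, infinitely many profiles force infinite dimension, which is TS Corollary 16.

### 3.2 Upper Bounds from Core Tests and Abstract Beliefs

The next statement is TS Proposition 17.

**Proposition 6.** *If $\phi_Q$ is the profile function of a set of core tests, then $n(\phi)\le n(\phi_Q)$.*

*Proof.* The core columns span all columns, so $\phi=\zeta\circ\phi_Q$ for a linear map $\zeta$. If $f$ completes $\phi_Q$, then $\zeta\circ f$ completes $\phi$. Apply Lemma 2(b). □

We now turn to the main theorem. Let the environment be a POMDP with a countable set $\mathcal S$ of hidden states, a fixed initial distribution, and dynamics $\Pr(s',o\mid s,a)$. Let $\sigma:\mathcal S\to\mathcal S^\sigma$ be a surjection onto a set of *abstract states*. Write $s^i$ for the hidden state at time $i$. For a history $h$ of length $i$, the *abstract belief* is
$$b_h(S)=\Pr\big(\sigma(s^i)=S\mid h\big).$$
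Let $B$ be the number of distinct abstract beliefs. We assume that $B$ is finite, since otherwise there is nothing to bound. TS impose two conditions.

- **Property 1.** For each test of interest $t$, the prediction $p(t\mid s)$ depends on $s$ only through $S=\sigma(s)$. Denote it by $p(t\mid S)$.
- **Property 2.** The probability $\Pr(\sigma(s')=S'\mid s,a,o)$, where defined, depends on $s$ only through $S=\sigma(s)$. Denote it by $K_{ao}(S,S')$.

TS Proposition 20 asserts that these imply $n(\phi)\le B$.

**Proposition 7.** *For every $N\ge1$ there is a finite POMDP with two actions, two observations and one test of interest, and an abstraction with Properties 1 and 2, such that $B=3$ and $n(\phi)\ge N$.*

*Proof.* Use the game of Section 1.1. A hidden state is a pair $(x,j)$, where $x\in\{0,1\}$ is the coin and $j$ is the number of calls in the current game, capped at $N$. Set $\sigma(x,j)=x$, and take the test of interest to be $(\mathit{peek},1)$. Both observations are possible from every state under either action.

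The test succeeds from $(x,j)$ with probability $1/4+x/2$, which gives Property 1. Waiting preserves $x$, and peeking replaces it by an independent fair bit, which gives Property 2. The belief that $x=1$ is $1/2$ while $j<N$, and is $1/4$ or $3/4$ once $j=N$. Thus $B=3$.

Let $w=(\mathit{wait},1)$ and $0\le j<N$. The response $\phi[w^j,w^N]$ consists of $N-j-1$ copies of $1/2$ followed by $j+1$ copies of $5/8$. These $N$ responses are distinct, so $n(\phi)\ge N$ by Lemma 2(a). □

If observations are required to depend only on the state just entered, append the latest observation to the hidden state and let $\sigma$ ignore it. This preserves all predictions, all abstract beliefs and both properties. The same remark applies to Proposition 11.

The error in the original proof lies in the belief update. A new observation is also evidence about the state that the system has just *left*. The update must therefore use the *revised belief*
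$$b^-_{hao}(S)=\Pr\big(\sigma(s^i)=S\mid hao\big),\qquad i=|h|,$$
where TS use $b_h$. At the bystander's $N$th call, the two differ. This suggests the missing condition.

- **Property 3.** For $hao\in\mathcal H$, the revised belief $b^-_{hao}$ depends on $h$ only through $b_h$.

**Proposition 8 (main theorem, corrected).** *If $\sigma$ has Properties 1, 2 and 3, then $n(\phi)\le B$.*

*Proof.* Condition on the hidden state at the end of $h$, and group the terms by abstract state. Properties 1 and 2 give, respectively,
$$p(t\mid h)=\sum_S b_h(S)\,p(t\mid S),\qquad b_{hao}(S')=\sum_S b^-_{hao}(S)\,K_{ao}(S,S'),$$
for each test of interest $t$ and each $hao\in\mathcal H$, with terms of weight zero omitted.

By the first identity, $b_h$ determines $\phi(h)$. By the second and Property 3, $(b_h,a,o)$ determines $b_{hao}$. So the $B$ abstract beliefs are the states of an automaton that computes a completion of $\phi$, with transitions that no history uses set arbitrarily. Apply Lemma 2(c). □

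Property 3 serves only to make $b_{hao}$ a function of $(b_h,a,o)$, which is the intermediate claim of the original proof. The argument therefore covers every system for which that claim is true. In the cases that TS consider, the property is automatic.

**Corollary 9.** *Properties 1 and 2 imply $n(\phi)\le B$ if either of the following holds:*

*(i) $\Pr(o\mid s,a)$ depends on $s$ only through $\sigma(s)$;*

*(ii) every history determines the current abstract state.*

*Proof.* In case (i), Bayes' rule makes $b^-_{hao}(S)$ proportional to $b_h(S)\Pr(o\mid S,a)$. In case (ii), $b_h$ is a point mass, so $b^-_{hao}=b_h$. Either way Property 3 holds. □

Case (i), with $\sigma$ the identity, bounds $n(\phi)$ by the number of belief states, which is TS Corollary 19. Case (ii) is the case used in TS Section 5.3. It includes Three Card Monte, where the abstract state is the position of the ace, and gives the bound 3 for every dealer.

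### 3.3 The Sharp Bound Under the Original Hypotheses

It remains to determine what Properties 1 and 2 imply by themselves. Nothing above depends on this section.

**Proposition 10.** *If the environment has finite linear dimension $d$ and there are $k<\infty$ profiles, then $n(\phi)\le k^{d-1}$. In particular, Property 1 alone implies $n(\phi)\le B^{d-1}$.*

*Proof.* See Appendix A.1. □

**Proposition 11.** *For all integers $B,d\ge2$ there is a POMDP with $d$ hidden states and linear dimension $d$, together with a test of interest and an abstraction with Properties 1 and 2, that has exactly $B$ abstract beliefs and $n(\phi)=B^{d-1}$.*

*Proof.* See Appendix A.2. □

The printed theorem is thus true for environments of linear dimension at most 2. It already fails with three hidden states, where two abstract beliefs can give $n(\phi)=4$.

## 4. Related Work

The closest work is TS, from which we take the setting, Properties 1 and 2, the idea of tracking abstract beliefs, and the first identity in the proof of Proposition 8. We know of no later simplification or correction of their bounds.

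For the main theorem, TS construct a dynamical system whose observations are abstract beliefs. They then invoke a rank bound for Markov systems (Singh et al., 2004) and a result on observation abstraction from Talvitie's thesis (2010), which we have not consulted. Counting distinct rows makes the construction and both results unnecessary. For the lower bound, TS use a triangular submatrix to shorten histories, iterate the shortening, and count the short histories. The disjoint supports in Lemma 2(a) replace all three steps. Proposition 6 follows their argument, with the direct proof of Lemma 2(b) in place of the citation to the thesis.

Lemma 2(c) is standard. It is the observation behind the Myhill–Nerode theorem (Nerode, 1958), and Löhr, Szkoła, and Ay (2012) give an analogous bound on process dimension in terms of causal states.

It is also known that POMDP abstractions must take account of observation likelihoods. The stability criterion of Pineau, Gordon, and Thrun (2003, Equation 13) amounts to Property 2 together with case (i) of Corollary 9. That criterion generally fails for Three Card Monte, because the dealer's hidden state affects which swap is seen. Property 3 covers both situations.

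The proof of Proposition 10 borrows from the theory of weighted automata. Invariant finite unions of subspaces are central to the linear hull of Bell and Smertnig (2021), and Benalioua, Lhote, and Reynier (2024) use the components of such a union as the states of a deterministic machine. What we add is the choice of invariant, the count $k^{d-1}$, and the matching example.

## 5. Conclusions and Future Directions

The complexity bounds for prediction profile systems come from three elementary facts: different responses give independent columns, merging outputs adds columns, and equal states give equal rows. The bound by the number of abstract beliefs also needs a condition on how evidence revises those beliefs. Without that condition, the worst case is exactly $B^{d-1}$.

The examples attaining this value use many actions. We have not determined the worst case when the numbers of actions and observations are fixed.

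## Appendix A.

### A.1 Proof of Proposition 10

**Proposition 10.** *If the environment has finite linear dimension $d$ and there are $k<\infty$ profiles, then $n(\phi)\le k^{d-1}$. In particular, Property 1 alone implies $n(\phi)\le B^{d-1}$.*

*Proof.* Let $V$ be the $d$-dimensional real space spanned by the rows $r_h=p(\cdot\mid h)$. For $v\in V$ and $u\in\Sigma^*$, define $(v\cdot u)(t)=v(ut)$. Then $r_h\cdot u$ equals $p(u\mid h)\,r_{hu}$ if $hu\in\mathcal H$, and equals 0 otherwise. So words act linearly on $V$, and $(v\cdot u)\cdot u'=v\cdot uu'$.

For $\rho\in P$, define the subspace
$$W_\rho=\{v\in V: v(t_j)=\rho_j\,v(\epsilon)\text{ for }j=1,\dots,l\}.$$
For $h\in\mathcal H$, the vector $r_\epsilon\cdot h$ is a positive multiple of $r_h$. Hence
$$r_\epsilon\cdot h\in W_\rho\iff\rho=\phi(h).\tag{1}$$
Let
$$Z=\Big\{v\in V:\ v\cdot u\in\bigcup_{\rho\in P} W_\rho\text{ for every }u\in\Sigma^*\Big\}.$$
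This set contains $r_\epsilon$. It is closed under scalar multiplication and under the action of words.

We claim that if $U\subseteq V$ is a subspace of dimension at most $e$, where $e\ge1$, then $U\cap Z$ is a union of at most $k^{e-1}$ subspaces. If $e=1$ or $U\subseteq Z$, then $U\cap Z$ is itself a subspace. Otherwise choose $v\in U$ and a word $u$ such that $v\cdot u$ lies in no $W_\rho$. The $k$ subspaces
$$U_\rho=\{w\in U:w\cdot u\in W_\rho\}$$
omit $v$, so each has dimension at most $e-1$. Moreover $U\cap Z=\bigcup_\rho(U_\rho\cap Z)$. The claim follows by induction on $e$.

Taking $U=V$, write $Z=Z_1\cup\dots\cup Z_q$, where the $Z_i$ are subspaces and $q\le k^{d-1}$. We use the standard fact that a real vector space contained in a finite union of subspaces lies in one of them.

Build an automaton with states $1,\dots,q$ as follows. Start at an index $i$ with $r_\epsilon\in Z_i$. On input $x\in\Sigma$, move from $i$ to a chosen $j$ with $Z_i\cdot x\subseteq Z_j$. At state $i$, output a chosen $\rho$ with $Z_i\subseteq W_\rho$. The fact just quoted shows that both choices are possible.

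If $h$ leads to state $i$, then $r_\epsilon\cdot h\in Z_i$, by induction on $|h|$. For $h\in\mathcal H$, (1) then shows that the output is $\phi(h)$. Lemma 2(c) gives $n(\phi)\le q\le k^{d-1}$.

Finally, under Property 1 the abstract belief determines the profile, so $k\le B$. □

### A.2 Proof of Proposition 11

The construction stores $d-1$ numbers in the belief state, each with $B$ possible values. The abstract belief displays one of them, and one action rotates them.

**Proposition 11.** *For all integers $B,d\ge2$ there is a POMDP with $d$ hidden states and linear dimension $d$, together with a test of interest and an abstraction with Properties 1 and 2, that has exactly $B$ abstract beliefs and $n(\phi)=B^{d-1}$.*

*Proof.* Put $m=d-1$. The hidden states are $*$ and the residues $i\in\mathbb Z_m$, with $\sigma(*)=0$ and $\sigma(i)=1$. Set $\gamma_0=2$ and $\gamma_i=1$ for $i\ne0$.

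Choose a set $C$ of $B$ numbers in $[m,m+1)$. For $c\in C^{\mathbb Z_m}$, let
$$z_i=c_i-\frac1{m+1}\sum_jc_j.$$
Each $z_i$ is positive, because the subtracted term is less than $m$. Let $\mu_c$ be the distribution proportional to the weights 1 on $*$ and $\gamma_iz_i$ on $i$. Since $\sum_i z_i=\frac1{m+1}\sum_jc_j$, the odds that $\sigma=1$ under $\mu_c$ are
$$\sum_i\gamma_iz_i=z_0+\sum_iz_i=c_0.\tag{2}$$

Fix one vector $\bar c$, and take $\mu_{\bar c}$ as the initial distribution. The observations are 0 and 1, and the actions are as follows.

- For each $c$, the action $\mathit{set}_c$ in state $s$ emits 1 with probability $(1+\sigma(s))/3$, and 0 otherwise. It independently draws the next state from $\mu_c$.
- The action $\mathit{turn}$ in state $*$ emits 1 and stays at $*$ with probability $1/4$. In state $i$, it emits 1 and moves to $i-1$ with probability $\gamma_{i-1}/(4\gamma_i)$, which lies in $[1/8,1/2]$. With the remaining probability, from any state, it emits 0 and draws the next state from $\mu_{\bar c}$.

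Both observations are always possible. The test of interest is $(\mathit{set}_{\bar c},1)$, so Property 1 holds. The pair $(\mathit{turn},1)$ preserves the abstract state. After any other pair, the next state is independent of the previous one. So Property 2 holds.

Suppose the belief state is $\mu_c$ and $(\mathit{turn},1)$ occurs. The unnormalized new weights are $1/4$ on $*$ and
$$\gamma_iz_i\cdot\frac{\gamma_{i-1}}{4\gamma_i}=\frac{\gamma_{i-1}z_i}{4}$$
on $i-1$. The new belief state is therefore $\mu_{c'}$, where $c'_i=c_{i+1}$. It follows that the reachable belief states are exactly the $\mu_c$. By (2) there are exactly $B$ abstract beliefs, and the profile at $\mu_c$ is
$$\frac13\left(1+\frac{c_0}{1+c_0}\right),$$
which determines $c_0$.

After the history $(\mathit{set}_c,1)$, the response to $(\mathit{turn},1)^m$ thus reveals every coordinate of $c$. Lemma 2(a) gives $n(\phi)\ge B^m$.

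Every row of the environment's system dynamics matrix is a mixture of the $d$ functions $p(\cdot\mid s)$, so its linear dimension $d'$ is at most $d$. Proposition 10 now gives
$$B^{d-1}\le n(\phi)\le B^{d'-1}\le B^{d-1}.$$
Hence $n(\phi)=B^{d-1}$, and $d'=d$ because $B\ge2$. □
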